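# Optimal Rates for Training Max-Margin Markov Networks by Per-Example Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Most of the cost of training a max-margin Markov network (M³N) goes into inference on individual examples. Let $n$ be the number of examples, $H$ the logarithm of the number of labels, and $K=G^2/(\lambda\epsilon)$, where $G$ bounds the features, $\lambda$ is the regularization and $\epsilon$ the accuracy. Stochastic subgradient methods need $O(K)$ inference calls, and accelerated incremental methods need $\tilde O(n+\sqrt{nKH})$. We give an algorithm that needs only
$$\tilde O\Big(\min\big\{K,\ \sqrt{nK}+(nH)^{2/3}K^{1/3}\big\}\Big)$$
calls to marginal inference, for any label space. We also prove that this is optimal in all four parameters $\epsilon,n,\lambda,H$, up to logarithmic factors. The lower bound covers all randomized algorithms that use inference with logarithmically many bits of precision. It holds when the label space has at least polynomial size and $K\le n^3H^2$. In this range it answers the question of Zhang, Saha and Vishwanathan on how the complexity of M³N training depends on these parameters.

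## 1 Introduction

A structured predictor maps an input to a sequence, a tree or another combinatorial object. The label space $\mathcal Y$ is usually exponentially large, so a learning algorithm reaches it through an inference routine. M³Ns [15] are trained by minimizing
$$J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\big\{\ell^i_y-\langle w,\psi^i_y\rangle\big\},\tag{1}$$
where $\ell^i_y$ is the loss of label $y$ on example $i$, and $\psi^i_y\in\mathbb R^p$ is the feature vector of the correct label minus that of $y$. Throughout,
$$\|\psi^i_y\|\le G,\qquad H\ge\max\{1,\log|\mathcal Y|\},\qquad K=\frac{G^2}{\lambda\epsilon}\ge1 .$$
A point $w$ is $\epsilon$-accurate if $J(w)\le\min J+\epsilon$. The notation $\tilde O$ hides powers of $\log(2nKH)$. It never hides powers of $H$ or any dependence on $p$.

Two kinds of inference are in common use. The *max-oracle* returns the feature vector of a maximizing label in (1). The *exp-oracle*, or marginal inference, takes an example $i$, a point $w$ and a temperature $\mu>0$, and returns
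$$m_i(w,\mu)=\sum_y\pi_y\psi^i_y,\qquad \pi_y\propto\exp\big((\ell^i_y-\langle w,\psi^i_y\rangle)/\mu\big).$$
We say that it has *precision* $\eta$ if its answer is within $\eta G$ of $m_i(w',\mu)$ for some $w'$ with $\|w'-w\|\le\eta\|w\|$. This is the usual mixed forward and backward error of numerical computation. We count calls on single examples, so a pass over the data costs $n$.

| Algorithm | Oracle | Number of calls |
|---|---|---|
| Bundle method [16] | max | $O(nK)$ |
| Stochastic subgradient [14, 10] | max | $O(K)$ |
| Block-coordinate Frank–Wolfe [9] | max | $\tilde O(n+K)$ |
| Excessive gap [20] | exp | $O(n\sqrt{KH})$ |
| Smoothing with variance reduction [13] | exp | $\tilde O(n+\sqrt{nKH})$ |
| This paper, for $K\ge nH$ | exp | $\tilde O(\sqrt{nK}+(nH)^{2/3}K^{1/3})$ |

*Table 1: Inference calls needed to find an $\epsilon$-accurate point.*

Zhang, Saha and Vishwanathan [20] showed that the exp-oracle permits acceleration. They asked for the intrinsic complexity of (1), including its dependence on $\epsilon$, $n$, $\lambda$ and $\mathcal Y$. Pillutla et al. [13] later improved the dependence on $n$ (Table 1). Both methods smooth the maximum with entropy and pay a factor $\sqrt H$ for it.

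Related problems have been settled for other oracles. If one can evaluate the proximal map of each loss, then $\tilde O(n+\sqrt{nK})$ evaluations suffice. Woodworth and Srebro [18] proved a matching lower bound for general Lipschitz losses when $K\ge n$. For (1), each such evaluation is a quadratic program over the convex hull of the features. Their lower bound does not cover the exp-oracle, which sees all labels at once.

For matrix games, Karmarkar, O'Carroll and Sidford [6, 7] obtained a rate of $\epsilon^{-2/3}$ matrix-vector products, and this exponent is optimal [8, 19]. That setting corresponds to $n=1$, with queries that may weight the labels arbitrarily. Their upper bounds suppress factors polynomial in $H$.

We determine the number of exp-oracle calls needed for (1), under the conditions stated in the abstract. Up to logarithmic factors it is
$$\begin{cases}K&\text{if }K\le nH,\\ (nH)^{2/3}K^{1/3}&\text{if }nH\le K\le nH^4,\\ \sqrt{nK}&\text{if }nH^4\le K\le n^3H^2.\end{cases}\tag{2}$$
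This has three consequences. First, marginal inference helps over maximization exactly when $K$ exceeds $nH$. Second, the rate $\sqrt{nKH}$ is suboptimal throughout that range, and we improve it by the factor $\min\{(K/nH)^{1/6},\sqrt H\}$. Finally, in the third regime the size of the label space drops out, and marginal inference is as useful as the proximal map. The condition $K\le n^3H^2$ is mild: it holds whenever $\lambda\ge G^2/n$ and $\epsilon\ge1/n^2$.

Our algorithm smooths each loss twice, with entropy and then with a Moreau envelope. One gradient of the resulting loss is expensive. We show that a *sequence* of gradients is cheap if the Gibbs distributions along it have small quadratic variation, and we design an accelerated method whose queries have this property.

Several ingredients are borrowed.

- The inner step follows Katyusha [1], and the decreasing smoothing parameter follows [2].
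- From [6] we take three ideas: tying an iterate to earlier iterates at many time scales, reusing a learned curvature model, and bisecting to stay in a stable region.
- Stability of the Hessian on small balls is used as in [4], and our matrix potential is of the Byrd–Nocedal type [3].
- The lower bounds use chain functions and random rotations [12, 18, 5].

Section 2 presents the accelerated method for general finite sums. Section 3 applies it to M³Ns, and Section 4 shows how to compute its gradients. Section 5 gives the lower bounds, and Section 6 discusses what remains open. The longer proofs are in the appendix. By rescaling $w$ and $\lambda$, we take $G=1$ from now on.

## 2 Acceleration with Multiscale Averaging

We need two ways to measure movement.

**Definition 1.** The Bregman divergence of a differentiable convex function $f$ is $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$.

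**Definition 2.** The quadratic variation of a sequence or curve $h$ in Euclidean space is
$$\operatorname{Var}(h)=\sup_{t_0<t_1<\dots<t_m}\ \sum_{j=1}^m\|h(t_j)-h(t_{j-1})\|^2 .$$

The next lemma is a variation form of the Rademacher–Menshov inequality (compare [11]).

**Lemma 3.** Let $h_0,\dots,h_S$ be vectors with coordinate sequences $h^{(j)}$, and let $\kappa=\lfloor\log_2S\rfloor$. Then
$$\operatorname{Var}(h)\le\sum_j\operatorname{Var}(h^{(j)})\le2(\kappa+1)\sum_{k=0}^\kappa2^{-k}\sum_{t=2^k}^S\|h_t-h_{t-2^k}\|^2\le2(\kappa+1)^2\operatorname{Var}(h).$$

*Proof.* The first inequality is immediate.

For the second, fix $s\in\{0,\dots,2^\kappa-1\}$. Call $[t-2^k,t]\subseteq[0,S]$ dyadic if $t\equiv s\pmod{2^k}$. Every integer interval in $[0,S]$ splits into dyadic intervals, at most two of each length. By Cauchy–Schwarz, $\operatorname{Var}(h^{(j)})$ is at most $2(\kappa+1)$ times the sum of the squared increments of $h^{(j)}$ over all dyadic intervals. Sum over $j$ and average over $s$.

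For the third, split the sum over $t$ into its $2^k$ residue classes. Each contributes at most $\operatorname{Var}(h)$. ∎

Let $f_1,\dots,f_n$ be convex and 1-Lipschitz, with $L$-Lipschitz gradients. Write
$$f=\frac1n\sum_if_i,\qquad F=f+\frac\lambda2\|\cdot\|^2,\qquad\delta(w)=F(w)-\min F .$$
The minimizer $w^*$ of $F$ lies in the ball $\mathcal W$ of radius $1/\lambda$ about the origin.

---

**Algorithm 1: Multiscale averaging**

*Input:* $a_0\in\mathcal W$ and a number of epochs $E=2^\kappa$ with $\kappa\ge1$.

Set $\alpha=\min\{\frac12,\sqrt{n\lambda/(5L)}\}$, $\ \omega=1-\sum_{k=0}^\kappa2^{-k-2}$, $\ u=a_0$, and $a_e=a_0$ for $e<0$.

For $e=0,\dots,E-1$:

1. Compute $\nabla f_i(a_e)$ for all $i$.
2. For $j=1,\dots,n$:
   - Set $x_{e,j}=(1-\alpha)a_e+\alpha u$ and draw $i$ uniformly.
   - Set $v=\nabla f_i(x_{e,j})-\nabla f_i(a_e)+\nabla f(a_e)$.
   - Replace $u$ by $\arg\min_{w\in\mathcal W}\big\{\langle v,w\rangle+\frac\lambda2\|w\|^2+\frac{5L\alpha}2\|w-u\|^2\big\}$.
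   - Set $x^+_{e,j}=(1-\alpha)a_e+\alpha u$.
3. Set $b_e=\frac1n\sum_jx^+_{e,j}$ and $a_{e+1}=\omega b_e+\sum_{k=0}^\kappa2^{-k-2}a_{e+1-2^k}$.

*Output:* $\frac1E\sum_{e=1}^Ea_e$.

---

We call the points $a_e$ *anchors*. The averaging in step 3 costs only a logarithmic factor in the rate. In return it bounds the movement of the queries at every time scale, as measured by
$$X=\sum_{e=0}^{E-1}\frac1n\sum_{j=1}^nD_f(a_e,x_{e,j}),\qquad Y=\sum_{e=1}^E\sum_{k=0}^\kappa2^{-k}D_f(a_{e-2^k},a_e).$$

**Theorem 4.** If every gradient $\nabla f_i$ is computed with error at most $\nu$, then
$$\mathbb E\Big[\frac\alpha2\sum_{e=1}^E\delta(a_e)+\frac{X+Y}8\Big]\le(\kappa+2)\,\delta(a_0)+\frac{3E\nu}\lambda .$$

*Proof.* See Appendix A.

## 3 Training Max-Margin Markov Networks

### 3.1 Smoothing Twice

Fix a temperature $\mu>0$ and a number $\tau\in[1/H,1]$. For one example, whose index we omit where possible, define
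$$\Phi(\theta)=\log\sum_y\exp\big(\ell_y/\mu+\langle\theta,\psi_y\rangle\big),\qquad\Phi_\tau(z)=\min_\theta\Big\{\Phi(\theta)+\frac\tau2\|\theta-z\|^2\Big\}.$$
One oracle call gives $\nabla\Phi(\theta)=m_i(-\mu\theta,\mu)$. The Hessian of $\Phi$ is the covariance of $\psi_y$ under the Gibbs distribution, so its trace is at most 1.

Let $\theta(z)$ be the minimizer above, and let $\pi(z)$ be the Gibbs distribution at $\theta(z)$. By the standard properties of the Moreau envelope,
$$g(z):=\nabla\Phi_\tau(z)=\nabla\Phi(\theta(z))=\tau\,(z-\theta(z)),$$
and $g$ is $\tau$-Lipschitz. Our smoothed loss is
$$f_i(w)=\mu\,\Phi_\tau(-w/\mu).$$
It is convex and 1-Lipschitz, and $L=\tau/\mu$. Since $\Phi$ is 1-Lipschitz, $\Phi-\frac1{2\tau}\le\Phi_\tau\le\Phi$. Hence
$$-\mu H/2\le F-J\le\mu H.\tag{3}$$
So the envelope improves the smoothness by the factor $\tau$ without changing the order of the approximation error.

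The cost of its gradients will be governed by the movement of the vector
$$h(z)=\Big(\big(\sqrt{\pi_y(z)}\big)_{y\in\mathcal Y},\ g(z)/\sqrt{2\tau}\Big),$$
which appears only in the analysis.

**Lemma 5.** The quadratic variation of $h$ along the segment between $z$ and $z'$ is at most $D_{\Phi_\tau}(z,z')$.

*Proof.* Substitute $\Phi_\tau(z)=\Phi(\theta(z))+\|g(z)\|^2/(2\tau)$ and $z=\theta(z)+g(z)/\tau$ into Definition 1. This gives
$$D_{\Phi_\tau}(z,z')=\mathrm{KL}\big(\pi(z')\,\|\,\pi(z)\big)+\frac{\|g(z)-g(z')\|^2}{2\tau}\ge\|h(z)-h(z')\|^2 ,$$
because $\mathrm{KL}(\pi'\|\pi)\ge\|\sqrt{\pi'}-\sqrt\pi\|^2$.

Now put $z_t=z+t(z'-z)$ and $\chi(t)=\Phi_\tau(z_t)$. For $0\le a<b\le1$,
$$D_{\Phi_\tau}(z_a,z_b)=\int_a^b\big(\chi'(b)-\chi'(t)\big)\,dt\le\int_a^b\big(\chi'(1)-\chi'(t)\big)\,dt .$$
Over non-overlapping intervals, the right sides sum to at most $D_{\Phi_\tau}(z,z')$. ∎

In a run of Algorithm 1, the *route* of example $i$ is the polygonal path through $-a_0/\mu,\dots,-a_{E-1}/\mu$. It makes a detour from $-a_e/\mu$ to $-x_{e,j}/\mu$ and back whenever $i$ is drawn. Let $V_i$ be the quadratic variation of that example's $h$ along its route.

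**Lemma 6.** $\ \mathbb E\sum_iV_i\le(4\kappa+20)\,\dfrac n\mu\,\mathbb E[X+Y]$.

*Proof.* See Appendix B.

### 3.2 Rates of Convergence

**Theorem 7 (Upper bound).** There is an absolute constant $C_0$ such that the following holds. Given an exp-oracle of precision $\eta\le(2KH)^{-C_0}$, a randomized algorithm finds $w$ with $\mathbb EJ(w)\le\min J+\epsilon$, and its expected number of calls is
$$\tilde O\Big(\min\big\{K,\ \sqrt{nK}+(nH)^{2/3}K^{1/3}\big\}\Big).$$

*Proof.* Since $\nabla\Phi$ is 1-Lipschitz, the oracle evaluates it at $\theta$ with error at most $\eta(1+\|\theta\|)$. Every query below has norm polynomial in $2KH$, and every accuracy we need is inverse polynomial in $2KH$. This determines $C_0$.

*Case $K\le nH$.* Smooth (1) by entropy alone, with $\mu=\epsilon/(3H)$. Projected stochastic gradient descent on $\mathcal W$ with weighted averaging has expected error $O(1/(\lambda T))$ after $T$ steps [10]. A gradient error $\rho\le1$ adds at most $2\rho/\lambda$ to this bound. So $O(K)$ calls suffice.

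*Case $K>nH$.* Set
$$\tau=\max\{1/H,\ (nH/K)^{1/3}\}.$$
We work in stages, each of which halves a bound $\Delta$ on the expected gap in $J$. The first starts at $a_0=0$ with $\Delta=1/(2\lambda)$, so there are $O(\log 2K)$ stages.

In a stage with $\Delta>\epsilon$, run Algorithm 1 with the following parameters:

- $\mu=\Delta/(6H)$;
- $E=2^\kappa$, the least power of two with $E\alpha\ge16(\kappa+2)$;
- $\nu=\min\{\tau/32,\ \lambda\Delta/(4E)\}$.

By (3), the gaps of any point in $J$ and in $F$ differ by at most $\Delta/4$. Thus $\mathbb E\delta(a_0)\le5\Delta/4$, and the bound of Theorem 4 is at most $2(\kappa+2)\Delta$ in expectation. By convexity the output has expected gap at most $\Delta/4$ in $F$, and so at most $\Delta/2$ in $J$.

Theorem 4 also gives $\mathbb E[X+Y]\le16(\kappa+2)\Delta$. By Lemma 6, $\mathbb E\sum_iV_i=O(\kappa^2nH)$. The routes have $O(nE)$ segments in total and lie in the ball of radius $6KH$.

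Theorem 8 below computes the gradients along a route with $N$ segments and variation $V$ in $\tilde O(N+(1+V)/\tau)$ calls. Since $L/\lambda\le6KH\tau$, the expected cost of a stage is
$$\tilde O\big(nE+nH/\tau\big)=\tilde O\big(\sqrt{nKH\tau}+nH/\tau\big).$$
Substituting $\tau$ finishes the proof. ∎

## 4 Efficient Implementation by Tracking the Curvature

Computing $g(z)$ means minimizing
$$\varphi_z(\theta)=\Phi(\theta)+\frac\tau2\|\theta-z\|^2,$$
whose condition number can be of order $1/\tau$. Solving each such problem afresh by accelerated gradient descent would cost about $\tau^{-1/2}$ calls, which cancels the gain in smoothness. Instead, each example keeps its own preconditioner and repairs it when it fails.

**Theorem 8 (Tracking).** Let $z_0,\dots,z_N$ have norm at most $R$ and be revealed one at a time. Let $V$ be the quadratic variation of $h$ along the polygonal path through them, and let $0<\nu\le\tau/32$. A deterministic algorithm computes every $g(z_t)$ to accuracy $\nu$ using
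$$\Big(N+\frac{1+V}\tau\Big)\cdot\operatorname{polylog}\frac{2+N+R}{\nu}$$
evaluations of $\nabla\Phi$. The evaluations are at points of norm at most $R+3/\tau$, and need only have accuracy $\Theta(\tau\nu)$.

*Proof.* See Appendix C.

### 4.1 The Tracking Algorithm

The algorithm maintains a position $z^\circ$ on the path, a vector $\hat g$ with $\|\hat g-g(z^\circ)\|\le\nu$, and a symmetric matrix $B$ with spectrum in $[\tau,17]$. Initially $z^\circ=z_0$ and $B=\tau I$, and $\hat g$ is found by gradient descent on $\varphi_{z_0}$.

Put $c=128e^{12}$, $\ \sigma=\nu/(20c)$ and $\|s\|_B^2=s^\top Bs$. We require gradient errors of at most $\tau\sigma/4$. No constant has been optimized.

---

**Algorithm 2: Trial at a point $z$**

Set $\theta_0=z-\hat g/\tau$, and let $\mathcal B$ be the Euclidean unit ball about $\theta_0$. Write $u_k$ for the computed value of $\nabla\varphi_z(\theta_k)$.

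For $k=0,1,\dots$:

1. Set $\theta_{k+1}=\arg\min_{\theta\in\mathcal B}\{\langle u_k,\theta\rangle+\frac c2\|\theta-\theta_k\|_B^2\}$. Put $s=\theta_{k+1}-\theta_k$ and $r=u_{k+1}-u_k$.
2. If $\|s\|\le\sigma$ and $\|\theta_{k+1}-\theta_0\|\le\frac12$, return **success** with the estimate $\tau(z-\theta_{k+1})$.
3. If $\|s\|\le\sigma$ and $\|\theta_{k+1}-\theta_0\|>\frac12$, return **far**.
4. If $s^\top r<s^\top Bs/c$, return the **witness** $(v,t)=(s,1)$.
5. If $r^\top B^{-1}r>c\,s^\top r$, return the **witness** $(v,t)=(B^{-1}r,-\frac12)$.

---

**Algorithm 3: One move toward the next vertex**

1. Run a trial at the next vertex. If it succeeds, move there, adopt its estimate as $\hat g$, and end the move.
2. Otherwise bisect the segment from $z^\circ$ to that vertex by trials, keeping $\hat g$ and $B$ fixed and counting $z^\circ$ as a success. Stop at a success $z^-$ and a failure $z^+$ with $\|z^+-z^-\|\le1/32$.
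3. Move to $z^-$ and adopt its estimate.
4. If the trial at $z^+$ returned a witness $(v,t)$, set
$$B^{-1}\leftarrow B^{-1}+t\,\frac{vv^\top}{v^\top Bv},$$
and clip the eigenvalues of $B$ to $[\tau,17]$. After every $\lceil128/\tau\rceil$ such updates, reset $B$ to $\tau I$.

---

Each move reaches a vertex, changes $g$ by a definite amount, or improves $B$. The proof shows that the last two events occur $\tilde O((1+V)/\tau)$ times.

### 4.2 Kernelization, Memory and Computation

All vectors are linear combinations of oracle answers and are handled through inner products. The method therefore works with kernels.

The matrix $B-\tau I$ has rank $O(1/\tau)=O(H)$, so each example stores $O(H)$ vectors. If we keep an orthonormal basis of its range, the extra work per call is $\tilde O(pH+H^3)$ arithmetic operations, counting scalar root finding at logarithmic cost. For a chain of length $l$ with shared weights and dense features, an inference call itself costs about $lp$, and $H$ is $l$ up to a logarithm. When $p\ge l^2$, the saving in calls is then also a saving in running time.

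## 5 Lower Bounds

In this section an algorithm knows $n,p,H,\lambda,\epsilon$ and learns about the data only through the oracle. It may be randomized and may use any amount of memory and computation. Its query points and temperatures are unrestricted.

**Theorem 9 (Lower bound).** Let $\epsilon\le1/128$, $\ K\ge1024$, $\ 0<\eta\le1/(4K)$ and $H\ge6\log(1/\eta)$. There is a dimension $p=\operatorname{poly}(n,K,H,1/\eta)$ with the following property. Suppose an algorithm makes at most $Q$ calls and returns an $\epsilon$-accurate point with probability at least $1/2$, for every instance with 0/1 label loss and every exp-oracle of precision $\eta$. Then:

(a) $Q=\Omega\Big(\min\big\{K,\ \big(nH/\log(1/\eta)\big)^{2/3}K^{1/3}\big\}\Big)$;

(b) if $K\le n^3H^2$, then also $Q=\Omega\big(\min\{K,\sqrt{nK}\}\big)$.

*Proof.* See Appendix D.

The two bounds have different causes. In (a), each example holds a ladder of about $H$ chain problems. Each level has many more labels than the next, and so hides it at every temperature until the level is solved. In (b), the links of the chains are scattered among the examples. Advancing a chain by one link requires a search for the example that holds that link.

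Take $\eta=(2KH)^{-C}$ for any sufficiently large constant $C$. Theorem 7, run with accuracy $\epsilon/4$ and stopped at four times its expected cost, succeeds with probability at least $1/2$. Together with Theorem 9, this proves (2).

## 6 Discussion

It was suggested in [20] that the exp-oracle is more informative than the max-oracle. Our results say when and by how much. The max-oracle needs $\Omega(K)$ calls once there are $K$ labels (see Appendix D.2). The exp-oracle does no better until $K$ reaches about $nH$, and is polynomially better beyond that point.

Theorem 7 makes no use of a factorization. It therefore also covers the slack-rescaled objective [17], which [20] left open. That objective is (1) with $\psi_y$ replaced by $\ell_y\psi_y$, and with $G$ bounding these new vectors. For Hamming loss on a tree with $l$ nodes, its exp-oracle takes polynomial time. On the labels of loss $k$ the Gibbs weights factorize, so one can run sum-product with an error counter for each $k=0,\dots,l$.

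Three questions remain.

- Our bounds do not match when $K>nH^2\max\{n,H\}^2$.
- The lower bounds use finite precision in an essential way. We do not know whether exact real arithmetic can beat them.
- The lower bounds concern methods that see the data through inference. They do not constrain methods that read the clique tables of a particular graphical model directly.

## Appendix A: Proof of Theorem 4

**One inner step.** Let the anchor be $a$ and the query $x$. Let the step take $u$ to $u^+$, so that $x^+=x+\alpha(u^+-u)$. Let $v$ be the exact gradient estimate and $\hat v$ the computed one. Then $\|\hat v-v\|\le3\nu$. Conditionally on the past, $\mathbb Ev=\nabla f(x)$ and
$$\mathbb E\|v-\nabla f(x)\|^2\le\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(a)\|^2\le2L\,D_f(a,x).\tag{4}$$

Since $x^+-x=(1-\alpha)(a-x)+\alpha(u^+-x)$, smoothness and convexity give
$$f(x^+)\le(1-\alpha)\big[f(a)-D_f(a,x)\big]+\alpha\big[f(w^*)+\langle\nabla f(x),u^+-w^*\rangle\big]+\frac{L\alpha^2}2\|u^+-u\|^2 .$$
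The optimality of $u^+$ gives
$$\langle\hat v,u^+-w^*\rangle+\frac\lambda2\big(\|u^+\|^2-\|w^*\|^2\big)\le\frac{5L\alpha}2\big(\|u-w^*\|^2-\|u^+-w^*\|^2-\|u^+-u\|^2\big).$$
Combine these with $\|x^+\|^2\le(1-\alpha)\|a\|^2+\alpha\|u^+\|^2$:
$$\begin{aligned}\delta(x^+)\le{}&(1-\alpha)\big[\delta(a)-D_f(a,x)\big]+\frac{5L\alpha^2}2\big(\|u-w^*\|^2-\|u^+-w^*\|^2\big)\\&+\alpha\langle\nabla f(x)-\hat v,u^+-w^*\rangle-2L\alpha^2\|u^+-u\|^2 .\end{aligned}$$
By Young's inequality, $\alpha\le\frac12$ and $\|u^+-w^*\|\le2/\lambda$, the second line is at most
$$\alpha\langle\nabla f(x)-v,u-w^*\rangle+\frac{\|v-\nabla f(x)\|^2}{8L}+\frac{3\nu}\lambda .$$
By (4), its expectation is at most $\frac14D_f(a,x)+3\nu/\lambda$.

**Summing the steps.** Average over each epoch and sum over the epochs. The distance terms telescope to at most
$$\frac{5L\alpha^2}{2n}\|a_0-w^*\|^2\le\frac\lambda2\|a_0-w^*\|^2\le\delta(a_0).$$
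Write $\Sigma=\sum_{e=1}^E\mathbb E\delta(a_e)$. Using convexity at $b_e$ and $1-\alpha\ge\frac12$, we get
$$\sum_{e=0}^{E-1}\mathbb E\delta(b_e)+\frac14\mathbb EX\le(1-\alpha)\Sigma+2\delta(a_0)+\frac{3E\nu}\lambda.\tag{5}$$

**The averaging step.** If $a=\sum_k\beta_kx_k$ is a convex combination, then
$$\sum_k\beta_kf(x_k)-f(a)=\sum_k\beta_kD_f(x_k,a).$$
Apply this to step 3, and use convexity for the regularizer:
$$\delta(a_{e+1})+\sum_k2^{-k-2}D_f(a_{e+1-2^k},a_{e+1})\le\omega\,\delta(b_e)+\sum_k2^{-k-2}\delta(a_{e+1-2^k}).$$
For each $k$ we have $\sum_{e=0}^{E-1}\mathbb E\delta(a_{e+1-2^k})\le\Sigma+2^k\delta(a_0)$. Summing over $e$ therefore gives
$$\omega\Sigma+\frac14\mathbb EY\le\omega\sum_e\mathbb E\delta(b_e)+\frac{\kappa+1}4\,\delta(a_0).$$
Insert (5), and use $\frac12\le\omega\le1$ and $2+(\kappa+1)/4\le\kappa+2$. ∎

## Appendix B: Proof of Lemma 6

Fix an example. Along its route write $h=\bar h+\tilde h$, where $\bar h$ is the value of $h$ at the most recent anchor. Then $V_i\le2\operatorname{Var}(\bar h)+2\operatorname{Var}(\tilde h)$.

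Every segment $\gamma$ of the route has the current anchor as an endpoint. So $\|\tilde h\|^2\le\operatorname{Var}(h|_\gamma)$ on $\gamma$.

Take any increasing sequence of times. The squared increments of $\tilde h$ within $\gamma$ sum to at most $\operatorname{Var}(h|_\gamma)$. A squared increment between different segments $\gamma,\gamma'$ is at most $2\operatorname{Var}(h|_\gamma)+2\operatorname{Var}(h|_{\gamma'})$, and each segment takes part in at most two of these. Hence
$$V_i\le2\operatorname{Var}(\bar h)+10\sum_\gamma\operatorname{Var}(h|_\gamma).$$

Now sum over the examples, using Lemma 5 and $D_{f_i}(w',w)=\mu D_{\Phi_\tau}(-w'/\mu,-w/\mu)$.

- By Lemma 3, the terms $\operatorname{Var}(\bar h)$ sum to at most $2(\kappa+1)nY/\mu$.
- The segments between anchors contribute at most $nY/\mu$, by the $k=0$ terms of $Y$.
- Each detour has two segments, and its example is drawn after $x_{e,j}$ is fixed. So the detours contribute at most $2n\,\mathbb EX/\mu$ in expectation.

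The total is at most $\frac n\mu\mathbb E[(4\kappa+14)Y+20X]$. ∎

## Appendix C: Proof of Theorem 8

The function $\varphi_z$ is $\tau$-strongly convex and has a 2-Lipschitz gradient. So the initial gradient descent, started at $z_0$ with step $\frac12$, takes $O(\tau^{-1}\log(1/\nu))$ evaluations.

### C.1 Trials are short and correct

Suppose an iteration of Algorithm 2 does not return. Then $r^\top B^{-1}r\le c\,s^\top r$ and $s^\top r\ge\|s\|_B^2/c$. Projection in the $B$-norm is nonexpansive, so the next step $s'$ satisfies
$$\|s'\|_B^2\le\|s-B^{-1}r/c\|_B^2\le\|s\|_B^2-s^\top r/c\le(1-c^{-2})\|s\|_B^2 .$$
A trial therefore ends within $O(\log(1/\nu))$ iterations. A move consists of $O(\log(2+R))$ trials.

Suppose a trial stops with $\|s\|\le\sigma$, and let $\theta^{\mathcal B}$ minimize $\varphi_z$ on $\mathcal B$. By the optimality condition in step 1, the vector $\nabla\varphi_z(\theta_{k+1})-u_k-cBs$ is a subgradient at $\theta_{k+1}$ of $\varphi_z$ restricted to $\mathcal B$. Its norm is at most $2\sigma+\tau\sigma/4+17c\sigma\le\nu$. Strong convexity gives
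$$\|\theta_{k+1}-\theta^{\mathcal B}\|\le\nu/\tau\le1/32 .$$

- On **success**, $\theta^{\mathcal B}$ is interior to $\mathcal B$, so it equals $\theta(z)$. The returned estimate is within $\nu$ of $g(z)$.
- On **far**, either $\theta(z)\notin\mathcal B$ or $\theta(z)=\theta^{\mathcal B}$. In both cases $\|\theta(z)-\theta_0\|\ge15/32$, that is, $\|g(z)-\hat g\|\ge15\tau/32$.

It remains to count moves. Consider the first $S$ of them. At most $N$ end in step 1 of Algorithm 3.

### C.2 Moves that end with "far"

The map $g$ is $\tau$-Lipschitz, $\|z^+-z^-\|\le1/32$, and $\|\hat g-g(z^\circ)\|\le\tau/32$. So such a move has $\|g(z^-)-g(z^\circ)\|\ge\tau/4$, and hence $\|h(z^-)-h(z^\circ)\|^2\ge\tau/32$. The position never goes backward along the path. There are therefore at most $32V/\tau$ such moves.

### C.3 A reference matrix that changes slowly

Let $\pi^0,\dots,\pi^S$ be the distributions $\pi(z^\circ)$ at the successive positions. Define a lazy copy by $\tilde\pi^0=\pi^0$ and
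$$\tilde\pi^j_y=\begin{cases}\tilde\pi^{j-1}_y&\text{if }\tilde\pi^{j-1}_y/4\le\pi^j_y\le4\tilde\pi^{j-1}_y,\\\pi^j_y&\text{otherwise.}\end{cases}$$
If $a\ge4b\ge0$, then $a-b\le3(\sqrt a-\sqrt b)^2$. Apply this to each change of each coordinate, and then use Lemma 3:
$$P:=\sum_{j=1}^S\|\tilde\pi^j-\tilde\pi^{j-1}\|_1\le3\sum_y\operatorname{Var}\big(\sqrt{\pi_y}\big)\le6(1+\log_2S)^2\,V.\tag{6}$$

For a nonnegative vector $q$, put
$$\Gamma(q)=\frac12\sum_{y,y'}q_yq_{y'}(\psi_y-\psi_{y'})(\psi_y-\psi_{y'})^\top .$$
When $q$ is a distribution, this is the covariance of $\psi_y$. The reference matrix for move $j$ is $C_j=\Gamma(\tilde\pi^j)+\tau I$.

Since $\tilde\pi^j\le4\pi^j$, we have $\operatorname{tr}\Gamma(\tilde\pi^j)\le16$. So $C_j$ has spectrum in $[\tau,17]$. In nuclear norm,
$$\|C_j-C_{j-1}\|_*\le2\,\|\tilde\pi^j\otimes\tilde\pi^j-\tilde\pi^{j-1}\otimes\tilde\pi^{j-1}\|_1\le16\,\|\tilde\pi^j-\tilde\pi^{j-1}\|_1.\tag{7}$$

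### C.4 Moves that end with a witness

Suppose move $j$ ends with a witness, found in an iteration with vectors $s$ and $r$. Let $\bar A\succeq\tau I$ be the average Hessian of $\varphi_{z^+}$ along that step.

Since $\|s\|>\sigma$, the gradient errors give $\|r-\bar As\|\le\frac\tau2\|s\|$. A scaled reflection of norm at most $\tau/2$ therefore maps $s$ to $r-\bar As$. Adding it to $\bar A$ gives a symmetric matrix $A$ with
$$r=As,\qquad\tfrac12\bar A\preceq A\preceq2\bar A .$$

The point $\theta(z^-)$ is within distance 1 of $z^--\hat g/\tau$, where $\hat g$ is the estimate held during the move. So the whole trial ball at $z^+$ is within distance 3 of $\theta(z^-)$. On this ball every Gibbs probability is within a factor $e^6$ of $\pi^j_y$, and hence within a factor $4e^6$ of $\tilde\pi^j_y$. The formula for $\Gamma$ then shows that
$$\tfrac4c\,C_j\preceq A\preceq\tfrac c4\,C_j .$$

If $t=1$, then $v^\top Av<v^\top Bv/c$. If $t=-\frac12$, Cauchy–Schwarz gives
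$$(v^\top Bv)^2=(v^\top As)^2\le(v^\top Av)(s^\top r)<(v^\top Av)(v^\top Bv)/c,$$
so $v^\top Av>c\,v^\top Bv$. Therefore
$$\frac{v^\top C_jv}{v^\top Bv}\le\frac14\ \text{ if }t=1,\qquad\frac{v^\top C_jv}{v^\top Bv}\ge4\ \text{ if }t=-\frac12.\tag{8}$$

Consider the potential
$$\Psi(B,C)=\operatorname{tr}(B^{-1}C)-\log\det(B^{-1}C)-p\ \ge0 .$$
It changes in four ways.

1. *Rank-one update.* The change is $t\,v^\top C_jv/v^\top Bv-\log(1+t)$. By (8), this is at most $-1/4$.
2. *Clipping.* In an eigenbasis of $B$, the potential depends on an eigenvalue $b$ through $\gamma/b+\log b$, where $\gamma\in[\tau,17]$ is a diagonal entry of $C_j$. Moving $b$ toward $\gamma$ decreases this expression. So clipping cannot increase $\Psi$.
3. *Change of reference.* The gradient of $\Psi$ in $C$ is $B^{-1}-C^{-1}$, which has operator norm at most $1/\tau$. By (7), these changes add at most $16P/\tau$ in total.
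4. *Reset.* We have $\Psi(\tau I,C_j)\le16/\tau$. This bounds the initial potential. It also shows that resets add at most $1/8$ per update.

Since $\Psi\ge0$, there are at most $128(1+P)/\tau$ moves that end with a witness.

### C.5 Conclusion

Adding the three counts and using (6),
$$S\le N+\frac{32V}\tau+\frac{128}\tau\Big(1+6(1+\log_2S)^2V\Big).$$
This holds for every initial run of $S$ moves, so the algorithm terminates. By Lemma 5, $h$ is 1-Lipschitz, so $V\le(2NR)^2$. Solving the inequality for $S$ gives the stated bound. ∎

## Appendix D: Proof of Theorem 9

In both constructions each example has one correct label, with loss 0 and feature vector 0. All other labels have loss 1.

### D.1 Hiding the coordinates

We build a possibly random instance in $\mathbb R^d$, with objective $J_0$, together with two further objects.

- An answer rule $\bar m_i(x,\mu)$ that is within $\eta$ of the exact oracle.
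- Sets $S_0\subseteq S_1\subseteq\cdots$ of *revealed* coordinates, where $S_t$ is determined by the instance and by the examples $i_1,\dots,i_t$ queried so far.

We require that if $x$ is supported on $S_{t-1}$, then $\bar m_{i_t}(x,\mu)$ is supported on $S_t$.

Embed the features in $\mathbb R^p$ by a uniformly random matrix $U$ with $d$ orthonormal columns. For $w\in\mathbb R^p$, let $\bar x(w)$ be $U^\top w$ with all entries of magnitude at most $\eta\|w\|/\sqrt d$ set to zero. The oracle returns $U\bar m_i(\bar x(w),\mu)$. It has precision $\eta$, with $w'=w-U(U^\top w-\bar x(w))$.

Define the *ideal run* by also zeroing, at call $t$, all coordinates outside $S_{t-1}$. Treat the output as query number $Q+1$.

Condition on the instance and on the algorithm's coins. In the ideal run, the query $w_t$ depends only on the columns of $U$ revealed so far. Given those columns, any other column $U_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
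$$\Pr\big[\,|\langle U_j,w_t\rangle|>\eta\|w_t\|/\sqrt d\,\big]\le\frac d{\eta^2(p-d)} .$$
We may assume $Q\le K$. Take $p\ge d+10d^2(K+1)/\eta^2$. By a union bound, with probability at least $9/10$ the real and ideal runs agree, and the output $w$ has $\bar x(w)$ supported on $S_Q$.

Finally, $\min J=\min J_0$ and $J_0(\bar x(w))\le J(w)+\eta\|w\|$. By strong convexity, an $\epsilon$-accurate $w$ has $\|w\|\le2/\lambda$, so $\eta\|w\|\le\epsilon/2$.

It therefore suffices to show that, with probability greater than $3/5$ in the ideal run, the instance is valid and
$$\text{every }x\text{ supported on }S_Q\text{ has }J_0(x)\ge\min J_0+2\epsilon.\tag{9}$$

### D.2 Part (a): ladders of chains

**Parameters.** Put $K'=K/1024$, $\ M=\lceil\eta^{-2}\rceil$ and $\bar H=\lfloor H/(3\log(1/\eta))\rfloor$. Set
$$n'=\min\{n,\lfloor K'\rfloor\},\qquad\Lambda=\min\{\bar H,\lfloor K'/n'\rfloor\},\qquad q=\big\lfloor(K'/(n'\Lambda))^{1/3}\big\rfloor .$$
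These are positive integers with $n'\Lambda q^3\le K'$ and
$$n'\Lambda q=\Omega\big(\min\{K,\ (n\bar H)^{2/3}K^{1/3}\}\big).$$

**Instance.** There are $n'$ disjoint blocks of coordinates, and the examples are divided among them as evenly as possible. Each block then has at least a $1/(2n')$ fraction of the examples.

A block has coordinates $(k,j)$, for levels $1\le k\le\Lambda$ and positions $1\le j\le2q$. For each $k$ and each $j<2q$, its examples have $M^{\Lambda-k}$ wrong labels with feature vector
$$\tfrac12(e_{k,j+1}-e_{k,j}).$$
Since $4q\le1/\eta$, the number of labels is at most $4qM^{\Lambda-1}\le M^\Lambda\le e^H$.

**Answer rule.** Say that level $k$ *screens* at $x$ if $x_{k,q}=x_{k,q+1}=0$ and $x$ vanishes on all later levels of the block. In that case the labels $(k,q)$ and all labels of later levels have score exactly 1. So at every temperature the later levels have total probability at most $4q/M\le\eta$.

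The rule $\bar m_i$ drops from the exact answer the contribution of all levels after the first one that screens. If no level screens, it is exact.

**Revealed coordinates.** Suppose a block has received $(k-1)q+r$ calls, with $0\le r<q$ and $k\le\Lambda$. We reveal all its levels before $k$, together with the first $r$ and last $r$ coordinates of level $k$. After $\Lambda q$ calls the whole block is revealed.

If $x$ is supported on the revealed coordinates, level $k$ screens, so the answer vanishes on later levels. For $1<j<2q$, coordinate $(k,j)$ of the answer is half the difference between the total probabilities of the labels $(k,j-1)$ and $(k,j)$. This is zero when $x$ vanishes at positions $j-1$, $j$ and $j+1$. So the answer involves at most one new coordinate at each end of level $k$, as required.

**Gap.** Let $Q<n'\Lambda q/2$. Then at least half of the blocks receive fewer than $\Lambda q$ calls. In such a block the labels $(\Lambda,q)$ have score 1, so the loss is at least 1.

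Compare this with the point $x_{k,j}=32\epsilon j$. Its loss is $1-16\epsilon$, and the block adds at most
$$\frac\lambda2\cdot8\Lambda q^3(32\epsilon)^2\le\frac{4\epsilon}{n'}$$
to the regularizer. The objective separates over blocks. Each unfinished block therefore contributes at least $16\epsilon/(2n')-4\epsilon/n'=4\epsilon/n'$ to the gap. This proves (9), and hence (a).

*Remark.* For the max-oracle, take $n'=q=M=1$ and $\Lambda=\lfloor K'\rfloor$, and break ties toward the earliest level. The same argument gives $\Omega(K)$ calls with at most $K$ labels. This is essentially the classical bound of [12].

### D.3 Part (b): scattered links

If $K<1024n$, part (a) already gives $\Omega(K)$. Otherwise put
$$T=\Big\lfloor\tfrac1{32}\sqrt{K/n}\Big\rfloor,\qquad r=\lfloor H\rfloor,\qquad m=\Big\lfloor\frac{nr}{2T}\Big\rfloor,\qquad b=\frac1{4n\sqrt r}.$$
Then $T\ge1$, and $K\le n^3H^2$ ensures $m\ge1$.

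**Instance.** There are $m$ chains, each with its own coordinates $0,\dots,T$. Link $j$ of a chain is the vector $(e_j-e_{j-1})/(4\sqrt r)$. Give each link to an independent, uniformly random example, its *owner*.

Each example owns at most $r/2$ links on average. By the Chernoff bound, some example owns more than $r$ with probability at most $ne^{-r/6}\le1/10$. Outside this event the instance below is valid.

Let $v_0$ be $b$ times the sum of the vectors $e_0$ of all chains. The wrong labels are $y\in\{\pm1\}^r$. If example $i$ owns the links $v_1,\dots,v_k$, its features are
$$\psi^i_y=v_0+\sum_{j=1}^ky_jv_j .$$
Each coordinate lies in at most two links, so the sum has norm at most $1/2$. Also $\|v_0\|=b\sqrt m\le1/4$.

**Answer rule.** We use the exact answer. With $\beta_j=\langle x,v_j\rangle/\mu$, it is
$$\frac Z{1+Z}\Big(v_0-\sum_{j=1}^k\tanh(\beta_j)\,v_j\Big),\qquad Z=2^re^{1/\mu-\beta_0}\prod_{j=1}^k\cosh\beta_j .$$
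This formula defines the ideal run for every assignment of owners, valid or not. A link has no effect on it when $x$ vanishes at both ends of the link.

**Revealed coordinates.** Initially coordinate 0 of every chain is revealed. The *front* of a chain is the link from its last revealed coordinate to the next one. A call to the owner of the front reveals that next coordinate. The formula above shows that the support requirement holds.

**Progress is slow.** Call a link *fast* if its owner is queried within $n/16$ calls after the link becomes the front.

Fix $U$, the coins and the owners of all other links. Until this link is the front and its owner is queried, the ideal run agrees with the run in which nobody owns it. In that run, at most $n/16$ examples are queried in the relevant window. So the link is fast with probability at most $1/16$.

Let $Q\le nT/32$. A chain that is fully revealed must have at least $T/2$ fast links. By Markov's inequality, this has probability at most $1/8$. Applying Markov's inequality again, with probability at least $3/4$ at least half of the chains are unfinished.

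**Gap.** Ignoring the correct labels can only lower the objective, so
$$J_0(x)\ge1+\sum_{\text{chains}}\phi,\qquad\phi=\frac\lambda2\sum_{j=0}^Tx_j^2+b\Big(\sum_{j=1}^T|x_j-x_{j-1}|-x_0\Big).$$
The term in parentheses is at least $-\min_jx_j$. Hence $\phi\ge0$ on an unfinished chain, where $x_T=0$. On every chain,
$$\phi\ge-\gamma,\qquad\gamma=\frac{b^2}{2\lambda(T+1)} .$$

We have $nr/(4T)\le m\le nr/(2T)$ and $\frac1{64}\sqrt{K/n}\le T\le\frac1{32}\sqrt{K/n}$. Therefore
$$4\epsilon\le\frac1{256\,n\lambda T^2}\le m\gamma\le\frac1{64\,n\lambda T^2}\le64\epsilon .$$
At the point with all coordinates equal to $b/(\lambda(T+1))$, every wrong label has score $1-2m\gamma\ge0$. So $\min J_0=1-m\gamma$.

If half of the chains are unfinished, the gap is at least $m\gamma/2\ge2\epsilon$. Thus the instance is valid and (9) holds with probability at least $3/4-1/10>3/5$. Since $nT=\Omega(\sqrt{nK})$, this proves (b). ∎
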